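# The Optimal Time of Regularized Loss Minimization in General Tree Networks Is Governed by the Third Moment of the Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to train a regularized linear predictor when the data are spread over a tree network with arbitrary link delays. Let $\tau_q$ be the data-weighted $q$-th power mean of the delays between the workers and the best root. For smooth losses with condition number $\kappa$, the optimal worst-case time to reduce the error by a constant factor is of order $\tau_\infty+\tau_3\kappa^{1/3}$. For $G$-Lipschitz losses and regularization $\lambda$, the optimal time to reach a small error $\epsilon$ is of order $\tau_{3/2}(G^2/\lambda\epsilon)^{1/3}$. Both statements hold on every tree, up to the cube root of a logarithm, with constants independent of the depth and of the number of workers. In our algorithm, each worker makes about one pass over its data per round trip to the root, and intermediate nodes only add vectors. The lower bounds hold for all zero-respecting algorithms, even with unlimited local computation and message sizes. On a general network with $K$ workers, a shortest-path tree is optimal up to a further factor $O(\log K)$.

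## I. Introduction

Training data are often collected at many sites that reach a central station only through relays, over links with very different delays. Cho, Lai and Xu [1] extended distributed dual coordinate ascent [2]–[4] to such tree networks. They asked how the iteration counts at each layer, and the position of the root, should be chosen to minimize wall-clock time. Their answer optimizes an upper bound for one algorithm. It leaves open the underlying question: given a tree, its delays and the amount of data at each worker, how long does the learning problem take?

The standard benchmark is $\sqrt\kappa$ communication rounds per constant-factor gain in accuracy, each lasting as long as a round trip to the farthest worker [5]–[7]. This is optimal for arbitrary smooth functions placed adversarially [5], [6]. Heterogeneous delays are studied for gossip methods in [8] and for stochastic gradients in [9], and acceleration with delayed gradients is studied in [10], [11]. These bounds do not use a special feature of the problem in [1]: normalized data bound the *trace* of the Hessian, and not only its largest eigenvalue.

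Such structure is known to help on a single machine. Liu et al. [12] solve least squares with $\tilde O(\kappa^{1/3})$ gradients. Related cube-root rates hold for matrix games [13] and for minimization over the $\ell_1$ ball [14], [15]. The sample-reuse method of [16] gives $\tilde O(\kappa^{1/3})$ full gradients for general smooth losses, if individual examples are also accessible. When these methods are run on a network, every step waits for the farthest worker, however little data it holds.

This paper makes three contributions. First, we give an algorithm in which every worker communicates at its own natural frequency. With $p_k$ the fraction of the data at worker $k$ and $\delta_k$ its delay to the root, the algorithm reduces the error by a constant factor in time

$$O\Big(\max_k\delta_k+\Big(\kappa\ln(2+\kappa)\sum_k p_k\delta_k^3\Big)^{1/3}\Big).$$

Second, we prove a lower bound of the same form, without the logarithm, on every tree. Third, we show that for Lipschitz losses the moment of order $3/2$ replaces the third moment, and that a mesh improves on its best spanning tree by at most logarithmic factors.

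The closest earlier technique is that of Loginov et al. [15]. They combine an accelerated level method [17] with the stability of Steiner points of nested convex sets [18], [19], for one undelayed oracle in a known geometry. We use that mechanism, and we do not claim the exponent $1/3$ for equal delays as our contribution. What is new is the dependence on the network. It requires handling arbitrarily many time scales and unknown data covariances with no loss per scale, and a hard instance in which the effects of all scales add.

Section II formulates the problem, and Section III reviews the method of [1]. Section IV presents our algorithm, and Section V analyzes it. Section VI gives the upper and lower bounds on time, and Section VII works out an example. Proofs are in the appendices.

**Notations:** We write $\|v\|_B^2=v^TBv$ for $B\succeq0$, and $\Pi_S$ for Euclidean projection onto $S$. The set $[k]$ indexes the data of worker $k$. The superscript $\star$ marks an optimum. The symbols $O$ and $\Omega$ hide only universal constants.

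## II. Problem formulation

As in [1], the task is

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad P(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\ell_i(w^Tx_i),\tag{1}$$

where $\|x_i\|\le1$ and each $\ell_i$ is convex. Some node must output a point $w$ with $P(w)-P^\star\le\epsilon$. We consider two cases.

- **Smooth losses.** Each $\ell_i$ is $1/\gamma$-smooth, and $\kappa=1/(\lambda\gamma)$. A bound $\Delta_0\ge P(0)-P^\star$ is given. For nonnegative losses one can take $\Delta_0=P(0)$.
- **Lipschitz losses.** Each $\ell_i$ is $G$-Lipschitz, as for the support vector machine, and $\kappa_\epsilon=G^2/(\lambda\epsilon)$.

The network is a connected undirected graph with positive link delays, and it is a tree unless stated otherwise. Let $\delta(u,v)$ be the one-way delay along a shortest path. There are $K\ge2$ worker nodes, and worker $k$ holds a fraction $p_k>0$ of the data. Define

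$$\tau_q=\min_c\Big(\sum_kp_k\,\delta(c,k)^q\Big)^{1/q},\qquad \tau_\infty=\min_c\max_k\delta(c,k),\tag{2}$$

where $c$ ranges over all nodes. Time means communication delay. Computation is discussed at the end of Section IV.

Our lower bounds use the usual restriction on how algorithms discover new directions [5], [6], [20].

**Definition 1.** A data point $i$ is *unlocked* at time $0$ if $0$ does not minimize $\ell_i$. Otherwise it is unlocked as soon as its worker knows a coordinate in the support of $x_i$. A node $v$ *knows* a coordinate at time $s$ if that coordinate is in the support of a point unlocked at some worker $k$ by time $s-\delta(k,v)$. An algorithm is *zero-respecting* if every vector in $\mathbb R^d$ held by a node is supported on coordinates that the node knows.

A locked point is orthogonal to every vector its worker holds, and its loss is already minimal. It therefore contributes nothing to a gradient, a Hessian-vector product, a dual coordinate step or an exact local solve. The class contains the methods of [1]–[4], with any iteration counts and any choice of root, and it contains our algorithm. It places no limit on computation or message size. It excludes protocols that ship locked examples, or sketches of them.

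## III. Review of distributed dual coordinate ascent in a tree network

In TreeDualMethod [1], every node repeatedly calls its children and averages their updates. Suppose the root has $K_0$ children, each of which reduces its local error by a factor $\Theta_1$. By [1, Theorem 2], one iteration at the root multiplies the expected dual error by at most

$$1-(1-\Theta_1)\frac1{K_0}\,\frac{\lambda m\gamma}{\rho_0+\lambda m\gamma},$$

where $\rho_0$ measures the overlap between the children's data. Since $\rho_0$ can be of order $m$, this guarantee needs order $\kappa$ iterations even when $\Theta_1=0$. Each iteration takes time at least $2\tau_\infty$.

The following heuristic suggests what to aim for. In time $s$, a group at delay $\delta$ can be consulted about $N=s/\delta$ times in succession. If it holds a fraction $p$ of the data, a cube-root method leaves an error of order $pR^2/(\gamma N^3)$ on a ball of radius $R$. If the errors of all groups simply added, the total would be $R^2\tau_3^3/(\gamma s^3)$. This falls below $\lambda R^2$ when $s\approx\tau_3\kappa^{1/3}$. We now construct an algorithm in which the errors do add.

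## IV. A look-ahead level method in tree networks

We call the algorithm TreeLevelMethod. We allow the losses of worker $k$ to have their own smoothness constant $1/\gamma_k$.

Fix a root $c$, and divide time into *ticks* of length $h$. Let $n_k\in\{1,2,4,\dots\}$ be the least power of two with $n_kh\ge2\delta(c,k)$. The workers with $n_k=n$ form *class* $n$. Put

$$f_n(w)=\frac1m\sum_{k:\,n_k=n}\sum_{i\in[k]}\ell_i(w^Tx_i),\qquad \Sigma_n=\sum_{k:\,n_k=n}\sum_{i\in[k]}\frac{x_ix_i^T}{m\gamma_k},\qquad M=\sum_k\frac{p_kn_k^3}{\gamma_k}.$$

Then $\sum_nn^3\operatorname{tr}\Sigma_n\le M$. If $L$ is the tangent plane of $f_n$ at $\hat y$, then

$$L(w)\le f_n(w)\le L(w)+\tfrac12\|w-\hat y\|_{\Sigma_n}^2.\tag{3}$$

The root knows $M$ but not the matrices $\Sigma_n$.

**Workers and intermediate nodes.** A query to class $n$ is a pair $(\hat y,e)$. Each worker in the class makes one pass over its data. It returns its share of the tangent plane of $f_n$ at $\hat y$ and of the product $\Sigma_ne$. Intermediate nodes add the replies of the class, and the sum reaches the root within $n$ ticks.

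**Averaging.** The algorithm runs in phases. A phase starts from a point $y$ and has ticks $t=0,\dots,T-1$, where $T$ is a power of two with $T\ge\max_kn_k$. At each tick the root computes a center $z_t$ and declares the tick *active* or *inactive*. It maintains

$$a_t=T+\#\{\text{active }s<t\},\qquad y_t=\frac1{a_t}\Big(Ty+\sum_{\text{active }s<t}z_s\Big).$$

By convention, negative ticks are inactive and have $z_t=y_t=y$.

**Look-ahead.** Window $r$ of class $n$ consists of the ticks $rn,\dots,(r+1)n-1$. Let $I_{n,r}$ be its set of active ticks, and let $t_0=(r-1)n$. During this window the root uses the tangent plane $L_{n,r}$ of $f_n$ at

$$\hat y_{n,r}=\frac{a_{t_0}y_{t_0}+2nz_{t_0}}{a_{t_0}+2n}.\tag{4}$$

This point is known one window in advance. It is where the average would be after two fully active windows if the center stood still. Evaluating a delayed gradient at a predicted point is an idea found, for example, in [10].

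The prediction error is measured by

$$e_{n,r}=\frac1{2n}\Big[\sum_{t\in I_{n,r-1}}(z_t-z_{t_0})+\frac{2n-|I_{n,r-1}|}{|I_{n,r}|}\sum_{t\in I_{n,r}}(z_t-z_{t_0})\Big],\tag{5}$$

which is a convex combination of the vectors $z_t-z_{t_0}$. We set $e_{n,r}=0$ if $I_{n,r}$ is empty.

**Learning the covariances.** Let $B_{n,r}=0$ for $r<0$. For $r\ge0$, let $v=(\Sigma_n-B_{n,r-1})e_{n,r}$, and apply the symmetric rank-one update

$$B_{n,r}=B_{n,r-1}+\frac{vv^T}{v^Te_{n,r}},$$

with no change if the denominator is zero. By induction and the Cauchy–Schwarz inequality,

$$B_{n,r-1}\preceq B_{n,r}\preceq\Sigma_n,\qquad \|e_{n,r}\|_{B_{n,r}}=\|e_{n,r}\|_{\Sigma_n}.\tag{6}$$

At tick $t$ the root knows $B_n(t)=B_{n,\lfloor t/n\rfloor-2}$. As in [13], [21], errors in unexplored directions will be charged to progress in learning the matrix.

> **Algorithm 1: one phase of TreeLevelMethod at the root**
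>
> **Input:** $y$, a bound $\Delta\ge P(y)-P^\star$, and $T$.
>
> **Initialization:** Query all classes at $y$ to obtain $P(y)$ and the planes $L_{n,0}$. Let $R=\sqrt{2\Delta/\lambda}$ and $S_{-1}=\{w:\|w-y\|\le R\}$. Let $C_{-1}=0$ and $V=7R^2\sqrt{\ln T}$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Let $P_t(w)=\frac\lambda2\|w\|^2+\sum_nL_{n,\lfloor t/n\rfloor}(w)$ and $S_t=\{w\in S_{t-1}:P_t(w)\le P(y)-\Delta/2\}$. If $S_t$ is empty, return $y$.
> 2. Let $C_t=\frac{R^2}M\sum_nn^3B_n(t)$. Choose $z_t\in S_t$ within distance $R/T$ of $\mathbb E\,\Pi_{S_t}(y+\xi)$, where $\xi\sim\mathcal N(0,C_t)$.
> 3. Let $u_t=\|z_t-z_{t-1}\|_{C_{t-1}}$. Declare $t$ active if, for all $-1\le s<t$,
> $$\sum_{i=s+1}^tu_i\le\frac{4V(t-s)}T\quad\text{and}\quad\|z_t-z_s\|^2\le\frac{56R^2(t-s)}T.\tag{7}$$
> 4. For every class $n$ with $t=rn$ for an integer $r$, send the query $(\hat y_{n,r+1},e_{n,r-1})$.
>
> **Output:** $y_T$.

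A phase takes time at most $2Th$, including initialization. Each message consists of $O(d)$ numbers. A link of delay $\delta$ serves only classes with $nh\ge2\delta$, so on average it carries $O(1)$ messages per time $\delta$.

The vectors computed at the root lie in the span of $y$ and the replies. Indeed, $S_t$ is an intersection of balls centered in that span, so projection onto $S_t$ preserves the span. The algorithm is therefore zero-respecting.

Step 2 can be done by deterministic numerical integration. It can also be done in polynomial time by averaging $O(T^2\ln(T/\beta))$ sampled projections. The average lies in $S_t$, and by Hoeffding's inequality in Hilbert space [22] the required accuracy holds throughout the phase with probability $1-\beta$. If a pass at worker $k$ takes time $t_k$, our upper bounds hold with $\delta(c,k)+t_k/2$ in place of $\delta(c,k)$.

## V. Convergence analysis of TreeLevelMethod over a tree network

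The analysis has two ingredients. The first says that a delayed tangent plane is accurate as long as the center moves little. It holds for any pattern of inactive ticks, so the root can suspend averaging without invalidating the replies in transit.

**Proposition 1.** *For every class $n$ and window $r\ge0$,*

$$a_{(r+1)n}f_n(y_{(r+1)n})-a_{rn}f_n(y_{rn})\le\sum_{t\in I_{n,r}}L_{n,r}(z_t)+\frac{2n^2}T\|e_{n,r}\|_{\Sigma_n}^2.$$

The second says that the center does move little. It adapts the Steiner-point argument of [18], [19] to a norm that grows while it is being learned.

**Proposition 2.** *If $T\ge4$ and no $S_t$ is empty, then $\sum_{t=0}^{T-1}u_t\le V$, and at least $T/2$ ticks are active.*

Together they give the guarantee for one phase.

**Theorem 1.** *Let $T\ge\max\{4,\max_kn_k\}$ be a power of two with*

$$\frac{T^3}{\ln T}\ge36000\,\frac M\lambda.\tag{8}$$

*Then the output $w$ of Algorithm 1 satisfies $P(w)-P^\star\le\frac{11}{12}\Delta$.*

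The proofs are in Appendix A. The number of classes does not appear in (8). This is because the single test (7) controls all time scales at once, and the single matrix $C_t$ weights each class by the cube of its delay.

## VI. Impacts of communication delay on the optimal convergence time

Choosing the root and the tick length gives the upper bounds, proved in Appendix B.

**Theorem 2.** *On every connected network, TreeLevelMethod on a suitable shortest-path tree finds $w$ with $P(w)-P^\star\le\epsilon$ in the following time.*

*(a) For smooth losses and $\epsilon\le\Delta_0/2$:*

$$O\Big(\big(\tau_\infty+\tau_3\,(\kappa\ln(2+\kappa))^{1/3}\big)\ln\frac{\Delta_0}\epsilon\Big).$$

*(b) For Lipschitz losses, using smoothing:*

$$O\Big(\tau_{3/2}\,(\kappa_\epsilon\ln(2+\kappa_\epsilon))^{1/3}\Big).$$

In case (a) the workers also obtain a certificate for the dual problem of [1]. The choice $\alpha_i=-\ell_i'(w^Tx_i)$ has duality gap $\|\nabla P(w)\|^2/(2\lambda)$ against $w$, which is at most $(1+\kappa)(P(w)-P^\star)$.

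The lower bounds, proved in Appendix C, apply to each given network and each given allocation of data sizes.

**Theorem 3.** *Fix a tree, its delays and the number of data points at each worker.*

*(a) Fix $\lambda,\gamma,\Delta_0$. Suppose that $d\ge\max\{2,\kappa^{1/3}\}$ and that each worker holds at least $\kappa^{1/3}$ points. There is an instance with $1/\gamma$-smooth losses and $P(0)-P^\star\le\Delta_0$ on which every zero-respecting algorithm needs time*

$$\Omega\big(\tau_\infty+\tau_3\,\kappa^{1/3}\big)$$

*to reach an error below $\Delta_0/4$.*

*(b) Fix $\lambda,G,\epsilon$ with $\kappa_\epsilon\ge C/\min_kp_k^2$, where $C$ is a universal constant. Suppose that $d\ge\kappa_\epsilon^{1/3}$ and that each worker holds at least $\kappa_\epsilon^{1/3}$ points. There is an instance with $G$-Lipschitz losses on which every zero-respecting algorithm needs time*

$$\Omega\big(\tau_{3/2}\,\kappa_\epsilon^{1/3}\big)$$

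*to reach error $\epsilon$.*

*On an arbitrary connected network, both bounds hold with $\tau_3$ and $\tau_{3/2}$ divided by $\ln(2K)$.*

These theorems answer the design questions of [1] in the worst case, up to the logarithmic factors shown.

- **Local iterations.** One local pass per round trip suffices. Further passes and inner loops at intermediate nodes cannot improve the order of the time.
- **Choice of root.** The root should minimize a moment of the delays, rather than the depth. On a tree, Lemma 1 below shows that a *data centroid* does so within a constant factor. This is a node whose removal leaves no component with more than half of the data, so it can be found without measuring any delay.
- **Mesh networks.** Links outside the best spanning tree save at most a further factor $O(\ln(2K))$.

## VII. An example

Let $K\ge3$ workers hold equal amounts of data. Attach $K-1$ of them to a hub by links of unit delay. Connect the last one to the hub by a chain of $D$ such links. Then

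$$\tau_\infty=\Theta(D),\qquad\tau_3=\Theta(1+DK^{-1/3}),\qquad\tau_{3/2}=\Theta(1+DK^{-2/3}).$$

For smooth losses with $D=K^{1/3}$ and $\kappa=K$, the worst-case bounds on the time to gain a constant factor are as follows.

| Method | Time |
|---|---|
| Guarantee of [1], with exact solves below the root | at least of order $K^{4/3}$ |
| Accelerated gradient [6] | $O(K^{5/6})$ |
| $\tilde O(\kappa^{1/3})$ synchronous rounds | $\tilde O(K^{2/3})$ |
| Theorem 2 | $O((K\ln K)^{1/3})$ |
| Lower bound, Theorem 3 | $\Omega(K^{1/3})$ |

Here the distant worker is consulted only $O((\ln K)^{1/3})$ times per phase.

## VIII. Conclusion and discussion

We have determined the worst-case time of regularized loss minimization on every tree network, up to the cube root of a logarithm. For smooth losses the result concerns a fixed relative accuracy, and for Lipschitz losses it concerns every sufficiently small error. Several questions remain.

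- **Logarithmic factors.** We do not know whether the factor $(\ln\kappa)^{1/3}$ can be removed on every tree. Theorem 3(a) also does not determine the dependence on $\ln(1/\epsilon)$.
- **Special data and losses.** The hard instances use Huber and linear losses and adversarial data. With similar data across workers, inner loops at intermediate nodes may still help.
- **Other resources.** Protocols that ship raw examples lie outside Definition 1, and their speed depends on bandwidth. We have also not optimized the constants or the computation at the root.

## Appendix A. Proof of Theorem 1

*Proof of Proposition 1.* If $I_{n,r}$ is empty, both sides vanish. Otherwise let $\bar z$ be the mean of $z_t$ over $I_{n,r}$, and put

$$a=a_{rn},\qquad j=|I_{n,r}|,\qquad b=2n-|I_{n,r-1}|.$$

Then $b\ge n\ge j$. For $s\ge0$, define

$$w(s)=\frac{ay_{rn}+s\bar z}{a+s},\qquad H(s)=(a+s)f_n(w(s)).$$

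The function $H$ is convex, because it is the perspective of $f_n$ restricted to a line. The left side of the proposition equals $H(j)-H(0)$, which is therefore at most $\frac jb(H(b)-H(0))$.

With $t_0=(r-1)n$ we have $a+b=a_{t_0}+2n$. Hence (4) and (5) give

$$(a+b)\big(w(b)-\hat y_{n,r}\big)=2n\,e_{n,r}.$$

Using both inequalities in (3), and $a+b\ge T$,

$$H(b)\le aL_{n,r}(y_{rn})+bL_{n,r}(\bar z)+\frac{2n^2\|e_{n,r}\|_{\Sigma_n}^2}{a+b}\le H(0)+bL_{n,r}(\bar z)+\frac{2n^2}T\|e_{n,r}\|_{\Sigma_n}^2.$$

Subtract $H(0)$ and multiply by $j/b\le1$. Since $jL_{n,r}(\bar z)=\sum_{t\in I_{n,r}}L_{n,r}(z_t)$, the claim follows. ∎

*Proof of Proposition 2.* Translate so that $y=0$. The sets $S_t$ are closed, convex and decreasing. By (6), the matrices $C_t$ are increasing and $\operatorname{tr}C_t\le R^2$. For $t\ge-1$, let

$$\xi_t\sim\mathcal N(0,C_t),\qquad\psi_t(x)=\tfrac12\operatorname{dist}(x,S_t)^2,\qquad\Psi_t=\mathbb E\,\psi_t(\xi_t),\qquad\zeta_t=\mathbb E\,\Pi_{S_t}(\xi_t).$$

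The function $\psi_t$ is convex, with $\nabla\psi_t(x)=x-\Pi_{S_t}(x)$. Thus $\zeta_t=-\mathbb E\nabla\psi_t(\xi_t)$. Comparison with any fixed point of $S_t$ gives $0\le\Psi_t\le R^2$. For $s<t$, write $\xi_t=\xi_s+\eta$, where $\eta\sim\mathcal N(0,C_t-C_s)$ is independent of $\xi_s$.

*Movement in the learned norm.* Take $s=t-1$, and define

$$\varphi(x)=\mathbb E_\eta\,\psi_t(x+\eta)-\psi_s(x).$$

Jensen's inequality and $S_t\subseteq S_s$ give $\varphi\ge0$. Moreover,

$$\mathbb E\,\varphi(\xi_s)=\Psi_t-\Psi_s,\qquad\mathbb E\,\nabla\varphi(\xi_s)=\zeta_s-\zeta_t.$$

In particular, $\Psi_t$ is nondecreasing. Comparison with a fixed point of $S_t$ gives $\varphi(x)\le\|x\|^2+\frac32R^2$. Since $\mathbb E\|\xi_s\|^4\le3R^4$, we obtain $(\mathbb E\,\varphi(\xi_s)^2)^{1/2}\le4R^2$.

Write $\xi_s=C_s^{1/2}g$ with $g$ standard Gaussian. Gaussian integration by parts gives

$$C_s^{1/2}(\zeta_s-\zeta_t)=\mathbb E[g\,\varphi(\xi_s)].$$

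For a unit vector $v$ and $b\ge0$, we have $v^Tg\le b+(v^Tg-b)_+$ and $\mathbb E(v^Tg-b)_+^2\le\frac12e^{-b^2/2}$. Since $\varphi\ge0$, the Cauchy–Schwarz inequality yields

$$\|\zeta_t-\zeta_{t-1}\|_{C_{t-1}}\le b(\Psi_t-\Psi_{t-1})+3R^2e^{-b^2/4}.$$

Replacing the points $\zeta$ by the points $z$ adds at most $2R^2/T$ to the left side. Taking $b=2\sqrt{\ln T}$ and summing,

$$\sum_{t=0}^{T-1}u_t\le R^2\big(2\sqrt{\ln T}+5\big)\le V.$$

*Euclidean movement.* Let $s<t$ be arbitrary. Since $\Pi_{S_t}(x)\in S_s$, the projection inequality gives

$$\|\Pi_{S_t}(x)-\Pi_{S_s}(x)\|^2\le2(\psi_t(x)-\psi_s(x)).$$

Also, $\mathbb E\,\psi_s(\xi_t)\ge\Psi_s$, and projections are nonexpansive. Passing through the point $\mathbb E\,\Pi_{S_s}(\xi_t)$, we get

$$\|\zeta_t-\zeta_s\|\le\sqrt{2(\Psi_t-\Psi_s)}+\sqrt{\operatorname{tr}(C_t-C_s)}.$$

Consequently $\|z_t-z_s\|^2\le W_t-W_s$, where

$$W_t=8\Psi_t+4\operatorname{tr}C_t+8R^2(t+1)/T^2.$$

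This sequence is nondecreasing and takes values in $[0,14R^2]$.

*Counting inactive ticks.* We use the discrete form of Riesz's rising sun lemma. Let $X_{-1}\le\dots\le X_{T-1}$, and call $t$ bad if $X_t-X_s>\theta(t-s)$ for some $s<t$. Then at most $(X_{T-1}-X_{-1})/\theta$ indices are bad. To see this, take the largest bad $t$ and its interval $(s,t]$, and repeat among the indices at most $s$. The resulting intervals are disjoint and cover all bad indices. On each of them, $X$ increases by more than $\theta$ times the length.

Apply this to $X_t=\sum_{i=0}^tu_i$ and to $X_t=W_t$. Each of the two tests in (7) fails at no more than $T/4$ ticks. ∎

*Proof of Theorem 1.* Strong convexity gives $w^\star\in S_{-1}$, and (3) gives $P_t\le P$. If some $S_t$ is empty, it follows that $P^\star>P(y)-\Delta/2$, so the output $y$ is good enough. Assume from now on that no $S_t$ is empty.

Let $J\ge T/2$ be the number of active ticks. Sum Proposition 1 over all windows and classes, and apply Jensen's inequality to the regularizer. Since $P_t(z_t)\le P(y)-\Delta/2$,

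$$(T+J)P(y_T)\le(T+J)P(y)-\frac{J\Delta}2+E,\qquad E=\sum_{n,r}\frac{2n^2}T\|e_{n,r}\|_{\Sigma_n}^2.\tag{9}$$

By (6),

$$\|e_{n,r}\|_{\Sigma_n}^2\le\|e_{n,r}\|_{B_{n,r-3}}^2+\|e_{n,r}\|^2\operatorname{tr}(B_{n,r}-B_{n,r-3}).\tag{10}$$

Let $E_1$ and $E_2$ be the contributions of these two terms to $E$.

Recall that $e_{n,r}$ is zero or a convex combination of vectors $z_t-z_{t_0}$, with $t$ active and $t_0\le t<t_0+2n$. For $t>t_0$ we apply (7) with $s=\max\{t_0,-1\}$, noting that $z_s=z_{t_0}$.

The second test gives $\|e_{n,r}\|^2\le112R^2n/T$. For each $n$, the traces in (10) sum to at most $3\operatorname{tr}\Sigma_n$. Therefore

$$E_2\le\frac{672R^2}{T^2}\sum_nn^3\operatorname{tr}\Sigma_n\le\frac{672R^2M}{T^2}.$$

For $E_1$, let $u_{n,i}=\|z_i-z_{i-1}\|_{B_n(i-1)}$. The definition of $C_t$ gives

$$\sum_nn^3u_{n,i}^2=\frac M{R^2}\,u_i^2.\tag{11}$$

For $i>t_0$ we have $B_n(i-1)\succeq B_{n,r-3}$. The triangle inequality, the Cauchy–Schwarz inequality and the first test in (7) now give

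$$\|z_t-z_{t_0}\|_{B_{n,r-3}}^2\le\Big(\sum_{t_0<i\le t}u_{n,i}\Big)^2\le\frac{8Vn}T\sum_{t_0<i<t_0+2n}\frac{u_{n,i}^2}{u_i}.$$

Terms with $i<0$ or $u_i=0$ are omitted, since they have $u_{n,i}=0$. By convexity, the same bound holds for $e_{n,r}$. For each class, an index $i$ occurs in at most two of these sums. Hence, by (11) and Proposition 2,

$$E_1\le\frac{32V}{T^2}\sum_i\frac{\sum_nn^3u_{n,i}^2}{u_i}=\frac{32VM}{R^2T^2}\sum_iu_i\le\frac{1568R^2M\ln T}{T^2}.$$

With $R^2=2\Delta/\lambda$ and (8), we conclude that

$$E\le\frac{4480\,\Delta M\ln T}{\lambda T^2}\le\frac{T\Delta}8.$$

Then (9) gives $P(y)-P(y_T)\ge\Delta\,\frac{J/2-T/8}{T+J}\ge\Delta/12$. ∎

## Appendix B. Proof of Theorem 2

Let $q=3$ in case (a) and $q=3/2$ in case (b). Take a node $c$ attaining $\tau_q$, a shortest-path tree rooted at $c$, and $h=2\tau_q$. Then $n_k\le\max\{1,2\delta(c,k)/\tau_q\}$, so

$$\sum_kp_kn_k^q\le1+2^q.\tag{12}$$

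The least $T$ allowed by Theorem 1 satisfies

$$T=O\Big(\max_kn_k+\big(\tfrac M\lambda\ln(2+\tfrac M\lambda)\big)^{1/3}\Big).\tag{13}$$

**(a)** By (12), $M/\lambda\le9\kappa$. Some worker is within $\tau_3\le\tau_\infty$ of $c$, and any two workers are within $2\tau_\infty$ of each other. Hence $\max_k\delta(c,k)\le3\tau_\infty$ and $h\max_kn_k=O(\tau_\infty)$. Start from $y=0$ and $\Delta=\Delta_0$, and run $\lceil12\ln(\Delta_0/\epsilon)\rceil$ phases, multiplying $\Delta$ by $11/12$ after each. The bound follows from (13).

**(b)** We use smoothing with continuation [23], [24], and smooth more heavily at more distant workers. Start from $y=0$ and $\Delta=G^2/(2\lambda)$, which bounds $P(0)-P^\star$.

Given $y$ with error at most $\Delta$, form an objective $\tilde P$ in two steps. First drop the workers with $n_k^{3/2}>800G/\sqrt{\lambda\Delta}$. Then replace each loss of a remaining worker $k$ by its Moreau envelope with parameter

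$$\gamma_k=\frac{\Delta\,n_k^{3/2}}{400G^2}.$$

The envelope is $1/\gamma_k$-smooth, has the same minimizers as the loss, and lies below it by at most $\gamma_kG^2/2$.

Let $\eta=1/200$. The right side of (12) is less than $4$. Therefore smoothing lowers the objective by an amount in $[0,\eta\Delta]$. By Markov's inequality, the dropped losses form a function with Lipschitz constant at most $\eta\sqrt{\lambda\Delta}$.

Let $g$ and $\tilde g$ be the errors of a point for $P$ and for $\tilde P$. The point is within $\sqrt{2\tilde g/\lambda}$ of the minimizer of $\tilde P$, so $\tilde g\le g+\eta\Delta+\eta\sqrt{2\Delta\tilde g}$. The same holds with $g$ and $\tilde g$ exchanged. Hence

$$(1-\eta)\tilde g\le g+2\eta\Delta,\qquad(1-\eta)g\le\tilde g+2\eta\Delta.$$

The first inequality lets us run one phase on $\tilde P$ with the bound $1.02\Delta$. By Theorem 1 and the second inequality, its output has error at most $0.95\Delta$ for $P$.

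In this phase $M\le1600G^2/\Delta$, and every participating worker has $n_k=O((G^2/\lambda\Delta)^{1/3})$. By (13), a phase with $\Delta>\epsilon$ takes time

$$O\Big(\tau_{3/2}\,\big(\tfrac{G^2}{\lambda\Delta}\ln(2+\kappa_\epsilon)\big)^{1/3}\Big).$$

We repeat with $0.95\Delta$ in place of $\Delta$ until $\Delta\le\epsilon$. Summing the geometric series proves the claim. ∎

## Appendix C. Proof of Theorem 3

Again let $q=3$ in case (a) and $q=3/2$ in case (b). The *mass* of a set of workers is the fraction of the data that it holds. For a set $U$ of workers, put

$$\sigma(U)=\Big(\sum_kp_k\,\delta(k,U)^q\Big)^{1/q}.$$

**Lemma 1.** *On a tree, some set $U$ of mass at least $1/2$ has $\sigma(U)\ge\tau_q/3$, and a data centroid attains the first minimum in (2) within a factor $6$. On any connected network, some set $U$ of mass at least $1/4$ has $\sigma(U)=\Omega(\tau_q/\ln(2K))$.*

*Proof.* Write $\tau_q(c)$ for the expression minimized in (2). On a tree, remove a data centroid $c$. Repeatedly merge the two lightest components into one family until at most three families remain. Each family has mass at most $1/2$, and one of them contributes at least a third of $\tau_q(c)^q$. Let $U$ consist of all workers outside that family. Paths from the family to $U$ pass through $c$, so $\sigma(U)\ge3^{-1/q}\tau_q(c)$.

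Some worker in $U$ is within $2^{1/q}\tau_q$ of an optimal root. Hence $\sigma(U)\le(1+2^{1/q})\tau_q$, which gives $\tau_q(c)\le6\tau_q$.

On a general network, let $r$ be the least radius for which a ball around some worker $c$ has mass at least $1/4$. If $\tau_q(c)\ge2r$, take that ball as $U$. Then $\sigma(U)\ge\tau_q(c)-r\ge\tau_q/2$.

Otherwise $r>\tau_q/2$, and we use the padded decomposition theorem [25], [26]. It states that for any metric on $K$ points and any $D>0$, there is a random partition into parts of diameter at most $D$ that splits any given ball of radius $t$ with probability $O(t\ln(2K)/D)$. Take $D=r/2$, so that every part has mass less than $1/4$. For some $t=\Omega(r/\ln(2K))$ and some outcome, the workers whose balls of radius $t$ are not split have mass at least $3/4$. Let $U$ be a union of parts with mass in $[1/4,1/2]$. Then workers of total mass at least $1/4$ are at distance at least $t$ from $U$, so $\sigma(U)\ge t/4$. ∎

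*Proof of Theorem 3.* Fix $U$ as in Lemma 1, and write $\sigma=\sigma(U)$.

**Step 1: the diameter.** In case (a), take two workers at maximal distance $D\ge\tau_\infty$. Give them linear losses on two different coordinates, each accounting for $\Delta_0/2$ of the initial error. Set all other data and losses to zero. No node knows both coordinates before time $D/2$. This proves a lower bound of $D/2$.

**Step 2: shells.** For $n=1,2,4,\dots$, let shell $n$ consist of the workers with $n\sigma/2\le\delta(k,U)<n\sigma$, and let $\pi_n$ be its mass. Then $\sum_n\pi_nn^q\ge1-2^{-q}\ge1/2$. Keep the nonempty shells with $\log_2n$ even, or those with $\log_2n$ odd, so that $Z=\sum_{\text{kept}}\pi_nn^q\ge1/4$. Set $\lambda_n=\lambda\pi_nn^q/Z$. These numbers sum to $\lambda$.

The *groups* are $U$ and the kept shells. Each group $A$ has a mass $\pi_A$, a length $n_A$ and a weight $\lambda_A$. For shell $n$ the length is $n$ and the weight is $\lambda_n$. For $U$ the length is $1$ and the weight is $\lambda$. For all groups $A$ and all groups $A'\ne A$,

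$$\lambda_A\le4\lambda\pi_An_A^q,\qquad\delta(A,A')\ge\frac\sigma4\max\{n_A,n_{A'}\}.\tag{14}$$

The second inequality holds because $\delta(\cdot,U)$ is 1-Lipschitz and the lengths of distinct kept shells differ by a factor of at least $4$.

Let $N\ge1$ be the largest power of two with $5000N^3\le\kappa$ in case (a), or $5000N^3\le\kappa_\epsilon$ in case (b). We may assume that $N$ exists and that every length is at most $N/4$. In case (a), failure of either condition implies $\sigma\kappa^{1/3}=O(D)$, and Step 1 suffices. In case (b), every length is at most $2(\min_kp_k)^{-2/3}$, so both conditions hold when $C$ is large enough.

It remains to prove a lower bound of $N\sigma/32$.

**Step 3: the instance.** We superimpose chains of the kind used in [5], one for each shell, on the same coordinates and with the same minimizer.

Let $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_N,\mathbf b_N$ be $2N$ distinct coordinate vectors, and let $\mathbf 1$ be their sum. We call $t$ the *position* of $\mathbf a_t$ and $\mathbf b_t$. For each kept $n$, cut the positions into $N/n$ consecutive blocks of length $n$. Let $\mathbf a_{n,j}$ and $\mathbf b_{n,j}$ be the sums over block $j$, and put $c_{n,j}=4(N/n-j)$.

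Shell $n$ receives the vectors

$$F_{n,0}=-\lambda_n(c_{n,1}+3)\,\mathbf a_{n,1},\qquad F_{n,j}=\lambda_n\big(c_{n,j}\mathbf b_{n,j}-(c_{n,j+1}+3)\,\mathbf a_{n,j+1}\big)\quad(1\le j<N/n).$$

We call $F_{n,0}$ a *source*. The group $U$ receives

$$F_{U,t}=\sum_n\lambda_n\big((c_{n,\lceil t/n\rceil}+2)\,\mathbf a_t-(c_{n,\lceil t/n\rceil}+1)\,\mathbf b_t\big)\quad(1\le t\le N).$$

Adding coefficients coordinate by coordinate shows that

$$\sum_FF=-\lambda\mathbf 1.\tag{15}$$

Each group $A$ has $N/n_A$ vectors, and their supports are disjoint. Each support lies within $2n_A$ consecutive positions. Moreover,

$$\|F\|^2\le\frac{32N^2\lambda_A^2}{n_A},\qquad\text{and}\qquad F^T\mathbf 1=\lambda_An_A\ \text{ unless $F$ is a source.}\tag{16}$$

Each group holds at least $N$ points. We can therefore assign to its vectors $F$ disjoint sets of its points, each forming a fraction $\mu_F\ge\pi_An_A/(2N)$ of all the data. The points assigned to $F$ get the feature vector $F/\|F\|$. All remaining features and losses are zero.

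For a scale $\rho>0$, put

$$s_F=\frac{\rho\|F\|}{\mu_F},\qquad\theta_F=\frac{\rho F^T\mathbf 1}{\|F\|}.$$

Points of a source get the linear loss $\ell(a)=s_Fa$. The other assigned points get the Huber loss that equals $s_Fa^2/(2\theta_F)$ for $|a|\le\theta_F$ and has slope $\pm s_F$ outside.

At $w=\rho\mathbf 1$, the points of $F$ contribute exactly $\rho F$ to the gradient. By (15), $w^\star=\rho\mathbf 1$. Since $P$ is quadratic on the segment from $0$ to $w^\star$,

$$P(0)-P^\star=\frac{\rho^2}2\Big(2\lambda N+\sum_{F\text{ not a source}}F^T\mathbf 1\Big)\le2\lambda\rho^2N.$$

In case (a), (14) and (16) bound the smoothness constants by

$$\frac{s_F}{\theta_F}\le\frac{64N^3\lambda_A}{\pi_An_A^3}\le256\lambda N^3\le\frac1\gamma,$$

and we choose $\rho$ with $2\lambda\rho^2N=\Delta_0$. In case (b), they bound the Lipschitz constants by

$$s_F\le\frac{2\sqrt{32}\,\rho N^2\lambda_A}{\pi_An_A^{3/2}}\le46\rho\lambda N^2,$$

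and we choose $\rho=G/(46\lambda N^2)$.

**Step 4: the speed of information.** Let $\operatorname{end}(F)$ be the last position in the support of $F$. We claim that if a point of $F$ in group $A$ is unlocked at time $s$, then

$$\operatorname{end}(F)\le n_A+8s/\sigma.\tag{17}$$

We use induction on the order in which points are unlocked. The claim holds for sources. Any other point is unlocked through a coordinate that it shares with an earlier point. Let that point have vector $F'$, group $A'$ and unlocking time $s'\le s$.

If $A'=A$, then $F'=F$ by disjointness of the supports, and (17) is inherited. If $A'\ne A$, then $s-s'\ge\frac\sigma4\max\{n_A,n_{A'}\}$ by (14). Therefore

$$\operatorname{end}(F)\le\operatorname{end}(F')+2n_A\le n_A+(n_A+n_{A'})+8s'/\sigma\le n_A+8s/\sigma.$$

This proves (17).

At any time $s\le N\sigma/32$, no node knows a position beyond $N/2$. Every available vector $w$ thus vanishes on at least $N$ coordinates where $w^\star$ equals $\rho$. By strong convexity,

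$$P(w)-P^\star\ge\frac{\lambda\rho^2N}2.$$

The right side is $\Delta_0/4$ in case (a). In case (b) it is $G^2/(4232\lambda N^3)>\epsilon$. The required time therefore exceeds $N\sigma/32$. Together with Lemma 1 and Step 1, this proves the theorem. ∎
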